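# Backlog Recovery Is Undecidable in a Seasonal Fluid Model of Pandemic Capacity Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deshpande, Marla, Scheller-Wolf and Singh (2022) model a hospital that divides capacity between an Emergency Department (ED) and clinics while patients balk, change severity and carry over between periods. They treat a given horizon by enumeration. We show that their model admits no general horizon-free solution when its parameters repeat seasonally. For an ED, one clinic and three severities, we construct one rational calendar of arrival rates, capacities and evolution rates for which deciding whether an initial backlog can ever be cleared is equivalent to the halting problem. Capacity covers new demand in every period, and the calendar can be built with arbitrarily long periods and arbitrarily weak carryover. On the hard instances the optimal long-run cost is either 0 or at least 1, so no algorithm approximates it within any factor. When the calendar is part of the input, no algorithm can always choose the first season's facility configurations so that recovery remains possible. The instances are worst-case constructions that rely on exact ties.

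**Key words:** hospital capacity management, fluid models, balking, carryover, undecidability

## 1. Introduction

A surge leaves a hospital with patients who are still waiting, some in queues and some at home. They return in the next period, possibly with a different severity, and compete with new arrivals. A backlog can therefore persist even when staffing covers all new demand. Once a facility is slightly overloaded, its queue grows to the length at which patients balk, and that queue overloads the next period.

Deshpande et al. (2022) capture these effects in a multi-period fluid model. They split the one-period problem into 16 *combinations* of congested and uncongested facilities, and give the order in which these become optimal as capacity grows. For $n$ periods they enumerate sequences of extreme points. They also observe numerically that myopic and optimal plans draw closer as periods lengthen.

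The enumeration grows with $n$, but one might hope to avoid it when the data repeat. The state has only a few coordinates, and with long periods the past should be forgotten quickly. A seasonal preference order, or a sufficient planning horizon computed from the data, would settle all horizons at once. Our question is whether any such extension exists.

In general it does not. No algorithm can even tell whether the backlog can be cleared.

### 1.1. Related Literature and Contributions

**Fluid models with evolving severities:** Akan et al. (2012) and Hu et al. (2022) derive priority rules for fluid systems whose customers change class while waiting. The closest work is Deshpande et al. (2022), whose balance equations, carryover rule and objective we adopt. Our proofs do not use their structural theorems.

**Limits of computation in queueing:** Papadimitriou and Tsitsiklis (1999) prove that optimal control of closed queueing networks is EXP-complete, and Yan and Varma (2026) prove NP-hardness for matching with impatient agents. Gamarnik (2002) and Gamarnik and Katz (2009, 2010) prove that stability is undecidable for certain scheduling policies and for the Skorokhod problem. In those undecidability results the dynamics are prescribed, and the number of classes or dimensions grows with the simulated machine. Here there are two facilities and three classes, and the lower bound must hold against every way of dividing capacity.

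**Undecidability in control:** Undecidability is known for planar piecewise affine maps (Koiran et al. 1994), probabilistic planning (Madani et al. 2003), and linear systems with nonconvex control sets (Fijalkow et al. 2019). We reduce from the correspondence problem of Post (1946). Storing its two words as digit expansions goes back to Paterson (1970), and was used for contracting maps by Dube (1993); see also Jolivet and Kari (2014). Those reductions choose their maps freely. Our task is to obtain the maps from the hospital's equations and to show that no other allocation helps.

Our contributions are the following. All concern exact rational data, with arrivals, capacity and evolution rates varying within a repeating season.

1. We determine the *exact degree of difficulty* of backlog recovery. For one fixed calendar in which capacity always covers new demand, it is equivalent to the halting problem (Theorem 1).
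2. We rule out *approximation and computable recovery horizons* for that calendar (Corollary 1).
3. We show that *choosing actions* is impossible too. Every algorithm that selects the first season's combinations forfeits recovery on some instance where recovery was possible (Theorem 2).

## 2. Modeling Framework

Patients have high, medium or low severity, indexed by $i=1,2,3$. High-severity patients use the high-priority ED queue (HPED). Medium-severity patients try the Clinic and then the low-priority ED queue (LPED), which also takes low-severity patients. The LPED operates only if the HPED admits everyone.

Patients balk when the wait exceeds their tolerance, and then stay at home in a *repository*. There they move to a neighboring severity at rates $\delta_{ij}$ or defect at rates $\sigma_i$. High-severity patients die at rate $\delta_{10}$, and low-severity patients recover at rate $\delta_{34}$.

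We need only a special case of the model of Deshpande et al. All patients are COVID patients, so the second clinic is empty. All patients call first, and nobody retries within a period (their $p=1$ and $\beta_i=0$). We take severities $(s_1,s_2,s_3)=(3/4,1/2,1/4)$, service reward 1, ED risk $1/4$ and indifference factor 1. The resulting waiting tolerances, and our defection rates, are

$$(\tau_1^E,\tau_2^E,\tau_3^E)=(1,\tfrac43,2),\qquad \tau^C=2,\qquad \sigma_2=1,\qquad \sigma_1=\sigma_3=\sigma>0. \tag{1}$$

These values and the period length $t$ are the same in all periods.

A *calendar* is a finite list of periods, repeated forever. One pass through it is a *season*. Each period has rational arrival rates $\lambda=(\lambda_1,\lambda_2,\lambda_3)$, capacity $\Gamma$ and evolution rates $\delta_{ij}$. We write $\Sigma x$ for the sum of the coordinates of $x$. A period is *adequate* if $\Gamma\ge\Sigma\lambda$, and a calendar is adequate if all its periods are.

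Put $\gamma_1=\sigma+\delta_{10}$ and $\gamma_3=\sigma+\delta_{34}$. We may prescribe any positive rational $\gamma_1,\gamma_3$ in each period, by letting $\sigma$ be the smallest value prescribed.

## 3. Fluid Model Framework

### 3.1. Fluid Formulations

A period inherits a backlog $b\in\mathbb R_+^3$, measured as a flow, and faces the load $L=\lambda+b$. The hospital chooses nonnegative admitted flows $\mu_1$ at the HPED, $\mu_2$ at the Clinic, and $\nu_2,\nu_3$ at the LPED. Their total is at most $\Gamma$.

A queue is *fully efficient* if it admits its whole offered flow, and it is then empty. Otherwise it is *congested*.

- The Clinic is offered $L_2$. If congested, it holds $Q_2=2\mu_2$ patients.
- The HPED is offered $L_1+\delta_{21}Q_2$. If congested, it holds $Q_1=\mu_1$ patients, and $\nu_2=\nu_3=0$.
- The LPED is offered $L_2-\mu_2$ and $L_3$. If $\nu_3<L_3$, then $\nu_2=0$ and its queue $\tau_3^E\nu_3$ counts as low severity. If only medium-severity patients balk, its queue $\tau_2^E(\nu_2+\nu_3)$ counts as medium severity.

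The repository levels solve

$$\begin{aligned}(\gamma_1+\delta_{12})H_1&=L_1-\mu_1+\delta_{21}(H_2+Q_2),\\ (1+\delta_{21}+\delta_{23})H_2&=L_2-\mu_2-\nu_2+\delta_{12}H_1+\delta_{32}H_3,\\ (\gamma_3+\delta_{32})H_3&=L_3-\nu_3+\delta_{23}H_2.\end{aligned}\tag{2}$$

The next backlog $b_i'$ is the number of severity-$i$ patients in the repository and the queues, divided by $t$.

If $L_1>\Gamma$, the HPED is congested and the LPED is shut. If $\Sigma L\le\Gamma$, the hospital can admit everyone, which gives $H=0$ and $b'=0$.

### 3.2. Mathematical Formulation

A period's cost rate is $\delta_{10}H_1+\sum_i s_i\sigma_iH_i$. A *plan* is a feasible sequence of allocations. Its $n$-period objective is its average cost rate, plus the severity-weighted number of patients left at the end divided by $nt$. Let $V_n(b)$ be the infimum of this objective from initial backlog $b$, and put

$$V_\infty(b)=\liminf_{n\to\infty}V_n(b).$$

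We call $b$ *recoverable* if some plan reaches backlog zero in finite time. Under an adequate calendar the hospital can then serve everyone forever, so $V_n(b)=O(1/n)$. Any initial backlog can be produced from an empty system by one preliminary period without capacity.

## 4. Analytical Characterization of Short Sequences of Periods

Fix a rational $t\ge20$ and put $\varepsilon=1/t$. We design periods in which the total backlog has a lower bound known in advance. A plan that misses this bound once exceeds it for as long as the HPED stays overloaded. Plans that attain it have very few choices, and those choices perform arithmetic on the severity mix. Omitted proofs are in Appendix A.

### 4.1. A Floor on the Backlog

**Drift periods.** Let $i,j$ be neighboring severities and let $a\in(0,1]$ be rational. Let $D_{ij}(a)$ be the linear map that keeps a fraction $a$ of coordinate $i$ and moves the rest to coordinate $j$. Take $\lambda=0$, $\Gamma=0$, $\gamma_1=\gamma_3=1$ and $\delta_{ij}=1/a-1$, with no other movement between severities. By (2),

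$$b'=\varepsilon D_{ij}(a)\,b.$$

**Service blocks.** For rational $\pi>0$ and $\theta\in[0,1)$, put

$$m=\min(\pi,1),\qquad \kappa=\frac{m}{1+\pi},\qquad \rho=1+\pi-\theta .$$

The block $S(\pi,\theta;\lambda,\Gamma)$ has two periods. The first has no arrivals, capacity or movement between severities, and has $\gamma_1=1/\kappa$, $\gamma_3=1$. The second, the *service period*, has arrivals $\lambda$, capacity $\Gamma$ and

$$\gamma_1=(1-\theta)/\rho,\qquad\delta_{12}=\theta/\rho,\qquad\gamma_3=1/m,\qquad\delta_{21}=\delta_{23}=\delta_{32}=0 .$$

If the block starts at $b$, the service period has load $L=\lambda+\varepsilon(\kappa b_1,b_2,b_3)$. When $L_1>\Gamma$, equations (2) give

$$b'=\varepsilon\big(\rho(L_1-\mu_1)+\mu_1,\;\; L_2-\mu_2+\theta(L_1-\mu_1)+Q_2,\;\; mL_3\big).\tag{3}$$

Our calendars consist of drift periods and service blocks, and we start them with $b_1>0$. The *floor* $T$ is initially $\Sigma b$. A drift period replaces it by $\varepsilon T$, and a service block replaces it by

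$$m\varepsilon^2T+\varepsilon\big((1+\pi)\lambda_1+m\lambda_2+m\lambda_3-\pi\Gamma\big).$$

At a given time, a plan is *trapped* if $L_1>\Gamma$ has held in every service period so far. It is *tight* if, in addition, $\Sigma b=T$.

**Lemma 1.** *A trapped plan has $b_1>0$ and $\Sigma b\ge T$. It is tight if and only if, in every service period so far, it has used all capacity and has kept the Clinic*

- *fully efficient, if $\pi<1$;*
- *either fully efficient or closed, if $\pi=1$;*
- *closed, if $\pi>1$.*

*Proof.* Drift periods and (3) preserve $b_1>0$. A drift period multiplies both $\Sigma b$ and $T$ by $\varepsilon$. In a service period, let $\iota=\Gamma-\mu_1-\mu_2$ be the idle capacity and $\xi=L_2-\mu_2$ the flow that balks at the Clinic. Summing (3) gives

$$\Sigma b'-T'=m\varepsilon^2(\Sigma b-T)+\varepsilon\big[\pi\iota+(\pi-m)\mu_2+(1-m)\xi+Q_2\big].$$

Each term in brackets is nonnegative, and $Q_2=0$ exactly when $\mu_2\in\{0,L_2\}$. Induction completes the proof. ∎

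### 4.2. Moves on the Severity Mix

Let $b^*=(6,1,1)$. The next lemma returns the floor to $\Sigma b^*=8$.

**Lemma 2.** *Let $o\in\mathbb Q^3$ satisfy $\Sigma o=T$ and $|o_i|\le10$ for all $i$, and let $g\ge0$ be rational. There is a sequence $R(o,g)$ of four adequate periods, called a reset, after which the floor is 8. For a plan that enters it trapped at $b$:*

*(a) If $\varepsilon b_1>3g$, the plan remains trapped whatever it does, and its cost rate in the last period is at least 10. If it entered tight, it has exactly one tight continuation, which ends at $b^*+\varepsilon^4(b-o)$.*

*(b) If $\varepsilon b_1=3g$ and $\Sigma b\le1$, it can clear the backlog.*

A *move* is a sequence of at most ten adequate periods that starts with floor 8 and ends with a reset. Between moves we write $b=b^*+v$. A tight plan then has $v$ in the plane $\Pi=\{v:\Sigma v=0\}$.

**Lemma 3.** *For rational parameters, the following moves exist. Each keeps trapped plans trapped, and the table lists all its tight continuations.*

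| Move | Parameter | Tight continuations |
|---|---|---|
| Drift | $a\in(0,1]$ | $v\mapsto\varepsilon^5D_{ij}(a)v$ |
| Shift | $\bar v\in\Pi\cap[-1,1]^3$ | $v\mapsto\varepsilon^4(v-\bar v)$ |
| Check | $h\in[-1,7]$ | $v\mapsto\frac13\varepsilon^6Fv$ if $v_2\le h$; none otherwise |
| Option | $r\in(0,1)$ | $v\mapsto\varepsilon^7D_{12}(\frac12)v$ or $v\mapsto\varepsilon^7D_{12}(\frac12)\tilde v$ |

*Here $F(x,y,z)=(x/2-y,\;x/2+2y,\;z)$, and $\tilde v\in\Pi$ is given by $\tilde v_2=rv_2-(1-r)$ and $\tilde v_3=v_3$.*

A tight plan has $b_2\le8$, so it can always pass Check with $h=7$.

**Lemma 4.** *Let $M$ be a rational linear map of $\Pi$ with positive determinant. One can compute a rational $c_M\in(0,1]$ such that, for every rational $c\in(0,c_M]$, a computable sequence of Drift moves and Check moves with $h=7$ has $v\mapsto cMv$ as its only tight continuation.*

### 4.3. The Way Out

Recovery must depend on an exact equality, although the hospital is free to favor one severity at the expense of the others. The following move achieves this.

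**Lemma 5.** *There is a move, called the gate, with the following properties for plans that enter it trapped.*

*(a) A plan that enters tight with $v_2=0$ can clear the backlog. Every other plan remains trapped and has cost rate at least 10 in the last period.*

*(b) A tight plan has a tight continuation through the gate if and only if $v_2<0$. That continuation is $v\mapsto\frac19\varepsilon^{10}Gv$, where $G=D_{21}(\frac15)D_{32}(\frac1{16})F^2$ has positive determinant on $\Pi$.*

## 5. The Multi-Period Problem

### 5.1. Recovery and Long-Run Cost

**Theorem 1.** *For every rational $t\ge20$ there is an adequate calendar, with period length $t$ and parameters (1), that has the following properties.*

*(a) In every period and under every plan, $\Sigma b'\le(3/t)\,\Sigma L$.*

*(b) From any program $e$ one can compute a rational backlog $b(e)$ such that:*

- *if $e$ halts, then $b(e)$ is recoverable and $V_\infty(b(e))=0$;*
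- *otherwise $V_n(b(e))\ge1-9/n$ for every $n$.*

*(c) The set of recoverable rational backlogs is recursively enumerable, and hence many-one equivalent to the halting problem.*

We first show that a calendar can concatenate words. For a word over $\{1,\dots,d\}$ and an integer base $q>d$, put

$$\langle a_1\cdots a_j\rangle=\sum_{i=1}^j a_i\,q^{\,i-j-1}\in[0,1).$$

The last letter is the leading digit, and $\langle Uu\rangle=\langle u\rangle+q^{-|u|}\langle U\rangle$. No digit is zero, so distinct words have distinct values.

**Proposition 1.** *Let $t\ge20$ be rational, and let $(u_1,w_1),\dots,(u_k,w_k)$ be pairs of words of length at least two over $\{1,\dots,d\}$. One can compute a base $q>d$, an adequate calendar with one gate per season, and a rational initial backlog for each pair of words $(U_0,W_0)$, such that the following hold. Write $U_j=U_0u_{i_1}\cdots u_{i_j}$ and $W_j=W_0w_{i_1}\cdots w_{i_j}$.*

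*(a) The ways of reaching the $j$-th gate tight correspond to the sequences $i_1,\dots,i_j$ with $\langle U_h\rangle<\langle W_h\rangle$ for $1\le h<j$. The index $i_h$ is chosen in season $h$.*

*(b) A plan that reaches the $j$-th gate tight with $U_j=W_j$ can clear the backlog.*

*(c) A plan that does not reach a gate in this way within $n$ periods has average cost rate at least $1-9/n$ over those periods.*

The proof is in Appendix B. The coordinates $v_2$ and $v_3$ store the two words. Two Option moves append a word to one of them, and Check moves force the plan to use the same index for both.

*Proof of Theorem 1.* A *match* for a start pair $(u_0,w_0)$ is a possibly empty sequence of indices with

$$u_0u_{i_1}\cdots u_{i_j}=w_0w_{i_1}\cdots w_{i_j}.$$

We use the following standard fact. There is a fixed finite list of pairs of nonempty words such that, from any program $e$, one can compute a start pair of nonempty words that has a match if and only if $e$ halts. This is the reduction to the modified Post correspondence problem in Hopcroft and Ullman (1979, §8.5), applied to a universal machine. In that reduction only the start pair depends on the input.

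**Coding.** We use the separator device from the same source. Add letters $\triangleleft$ and $*$, and number the alphabet so that $*$ is largest. For $u=a_1\cdots a_j$, put

$$u^L={*}a_1\cdots{*}a_j,\qquad u^R=a_1{*}\cdots a_j{*}.$$

Apply Proposition 1 to the pairs $(u_i^L,w_i^R)$ together with a closing pair $({*}{\triangleleft}{\triangleleft},\,{\triangleleft}{\triangleleft})$. Let $b(e)$ be the backlog for $(U_0,W_0)=(u_0^L,\,{*}w_0^R)$.

**Part (b).** Suppose there is a match, and follow it. After each of its indices, $W_h$ ends in $*$ and $U_h$ ends in a smaller letter, so $\langle U_h\rangle<\langle W_h\rangle$. When the match is complete, $W_j=U_j{*}$. The closing pair then makes the words equal, and the backlog can be cleared.

Conversely, if some sequence gives $U_j=W_j$, deleting $*$ and $\triangleleft$ produces a match. So if there is no match, Proposition 1(c) applies to every plan.

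**Part (a).** In periods without capacity, $\Sigma H\le\Sigma L$ and the queues are empty. In a service period, a unit of admitted flow adds at most 2 to the queues. A unit of balking flow adds at most $\rho+\theta=1+\pi$ to the repositories. All our blocks have $\pi\le2$.

**Part (c).** For fixed $n$, the existence of a plan with zero backlog after $n$ periods is expressed by finitely many polynomial equations, inequalities and case distinctions with rational coefficients. It is therefore decidable (Tarski 1951). Trying $n=1,2,\dots$ recognizes the recoverable backlogs. Every recursively enumerable set reduces to the halting problem, and (b) gives the opposite reduction. ∎

**Corollary 1.** *For the calendar of Theorem 1:*

*(a) No algorithm approximates $V_\infty(b)$ for all rational $b$, either within a finite factor (even one depending on $b$) or with additive error below $1/2$.*

*(b) No computable function of $b$ bounds the number of periods needed to clear every recoverable rational $b$.*

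*(c) The recoverable backlogs cannot be described by a finite Boolean combination of polynomial inequalities with rational coefficients.*

*Proof.* An approximation would distinguish $V_\infty=0$ from $V_\infty\ge1$. A computable bound would reduce recoverability to one finite horizon, which is decidable. A finite description could be evaluated at $b(e)$. Each would decide the halting problem. ∎

### 5.2. Choosing the First Season

A hospital might hope to act well without knowing its optimal cost. This also fails in general.

**Theorem 2.** *Fix a rational $t\ge20$. Consider any algorithm that, for every adequate calendar with period length $t$ and parameters (1) and every rational backlog, outputs a combination for each period of the first season. There is a recoverable instance on which every plan that uses those combinations has average cost rate at least $1-9/n$ over its first $n$ periods, for all $n$.*

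The proof is in Appendix B. It uses only one bit of the output: whether the Clinic is fully efficient in one specified period.

## 6. An Example and Insights

Table 1 shows how a continuous allocation becomes a binary choice. It describes the service period of Option with $t=20$, $r=1/3$ and $b=b^*$. There $\Gamma=0.4$ and $L=(0.55,0.05,0.05)$.

**Table 1.** Patients carried over, by severity.

| Clinic | $\mu_2$ | $\mu_1$ | High | Medium | Low | Total |
|---|---|---|---|---|---|---|
| Closed | 0 | 0.4 | 0.625 | 0.125 | 0.05 | 0.80 |
| Half served | 0.025 | 0.375 | 0.6375 | 0.1625 | 0.05 | 0.85 |
| Fully efficient | 0.05 | 0.35 | 0.65 | 0.1 | 0.05 | 0.80 |

The two extremes leave the same total with different mixes. Partial service creates a Clinic queue and leaves a larger total.

**Weak carryover does not justify a short horizon.** Theorem 2 covers greedy rules and rolling-horizon rules whose decisions are computable. For every $t\ge20$, each such rule has positive long-run cost on some instance whose optimal long-run cost is zero. Old decisions have very small effects, but full efficiency is a threshold, so a very small effect can decide whether a large queue forms.

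**Extreme points do not remove the difficulty.** Until the backlog is cleared, our recovering plans keep the Clinic closed or fully efficient and give the remaining capacity to the ED. These are allocations of the kind that Deshpande et al. enumerate. Our results leave enumeration for a given $n$ untouched. They show that one cannot compute how large $n$ must be to reveal a recovery.

## 7. Conclusions and Extensions

With seasonal data, backlog recovery in the pandemic capacity model is exactly as hard as the halting problem. This holds with one clinic, three severities, adequate capacity and arbitrarily weak carryover. The one-period preference order therefore has no algorithmic extension that covers all seasonal long-run instances.

Our calendars are artificial. Many periods have neither arrivals nor capacity, evolution rates vary widely, and recovery requires exact equality. We make no claim about typical or perturbed data. Some of our rates exceed one, but this is only a choice of units. Dividing all defection and evolution rates by a constant, and multiplying $t$ and the service reward by it, leaves backlogs and cost rates unchanged.

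A sufficient reserve does remove the problem. If Theorem 1(a) holds and peak total arrivals are $\Lambda$, then $\limsup\Sigma b\le3\Lambda/(t-3)$. Spare capacity above that amount in one period per season guarantees recovery. We leave open whether recovery is decidable with constant evolution rates, or with only two severities.

## Appendix A. Proofs for Section 4

Throughout, $e_1=(1,0,0)$.

**Proof of Lemma 2.** Put $\Theta=2g+(12-\varepsilon^4o_1)/\varepsilon^3$, so that $\Theta\ge11/\varepsilon^3$. The reset consists of the two blocks

$$S\big(2,0;\,\Theta e_1,\;\Theta+g\big),\qquad S\Big(2,0;\,\tfrac1\varepsilon\big(0,\,1-\varepsilon^4o_2,\,1-\varepsilon^4o_3\big),\;\tfrac3\varepsilon\Big).$$

Both are adequate and have $m=1$, $\kappa=1/3$ and $\rho=3$. By Lemma 1, the only tight decision in such a block is $\mu_1=\Gamma$. By (3) it gives

$$b'=\varepsilon^2b+\varepsilon(3\lambda_1-2\Gamma,\;\lambda_2,\;\lambda_3).$$

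The two maps compose to

$$\varepsilon^4b+(12-\varepsilon^4o_1)e_1+(-6,\;1-\varepsilon^4o_2,\;1-\varepsilon^4o_3)=b^*+\varepsilon^4(b-o).$$

In the same way, the new floor is $8+\varepsilon^4(T-\Sigma o)=8$.

(a) In the first block, $L_1=\Theta+\varepsilon b_1/3>\Gamma$. For any decision, (3) gives $b_1'\ge\varepsilon L_1\ge11/\varepsilon^2$. So in the second block $L_1\ge11/(3\varepsilon)>\Gamma$. The cost rate in its service period is at least

$$\tfrac34\gamma_1H_1=\tfrac34(L_1-\mu_1)\ge\tfrac34\cdot\tfrac{2}{3\varepsilon}=\tfrac t2\ge10.$$

(b) Now $L_1=\Gamma$ in the first block. Giving all capacity to the HPED makes it fully efficient and leaves the backlog $(0,\varepsilon^2b_2,\varepsilon^2b_3)$. The total load in the last period is then at most $(2+20\varepsilon^4)/\varepsilon+\varepsilon^3<3/\varepsilon$, so everyone can be served. ∎

**Proof of Lemma 3.** Each move ends with $R(o,0)$. Any earlier service block in the move has $\lambda=\Gamma e_1$, so it is adequate and has $L_1>\Gamma$ whenever $b_1>0$. Lemmas 1 and 2(a) show that trapped plans stay trapped.

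Except in Shift, $o$ is the image of $b^*$ under the affine map that describes tight play before the reset. In Option we use the map for a closed Clinic. Thus $\Sigma o$ equals the floor, and $|o_i|\le10$ follows from the formulas below.

*Drift* is one drift period followed by the reset. *Shift* is the reset alone, with $o=b^*+\bar v$.

*Check* uses the block $C(\Gamma)=S(\frac13,\frac23;\Gamma e_1,\Gamma)$ with $\Gamma=\varepsilon(1+h)$. Here $\kappa=1/4$ and $\rho=2/3$. Substituting $\mu_1=\Gamma-\iota-\varepsilon b_2+\xi$ in (3) gives, for every decision,

$$b'=\tfrac13\varepsilon^2Fb+\varepsilon\Gamma e_1+\varepsilon\Delta,\qquad \Delta=\Big(\frac{\xi-\iota}3,\;\frac{\xi+2\iota}{3}+Q_2,\;0\Big).\tag{4}$$

Tightness requires $\xi=\iota=0$. This is feasible exactly when $\varepsilon b_2\le\Gamma$, that is, when $v_2\le h$. Then $\Delta=0$, and the reset gives the stated map.

*Option* uses $S(1,\theta;8\varepsilon e_1,8\varepsilon)$ with $\theta=2r/(1+r)$, followed by the drift $D_{12}(\frac{1+r}2)$. Here $\kappa=1/2$, $\rho=2-\theta$ and $1-\theta/2=1/(1+r)$. A tight plan has $L_2=\varepsilon b_2\le8\varepsilon$, so both decisions in Lemma 1 are feasible. We claim that the service block ends at

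$$\varepsilon^2\big[D_{12}(\tfrac1{1+r})\,\tilde b+8e_1\big],$$

where $\tilde b=b$ for a closed Clinic and $\tilde b=D_{21}(r)b$ for a fully efficient one.

The first case is immediate from (3). In the second, (3) gives the middle coordinate $\varepsilon^2\theta(b_1/2+b_2)$. This agrees with the claim because $r+\theta(1-r)/2=\theta$. The third coordinates agree, and the totals agree by Lemma 1. This proves the claim.

The drift turns $D_{12}(\frac1{1+r})$ into $D_{12}(\frac12)$ and contributes a factor $\varepsilon$. Since $D_{21}(r)b-b^*=\tilde v$, the reset gives the stated maps. ∎

**Proof of Lemma 4.** Use $(v_1,v_3)$ as coordinates on $\Pi$. Then $D_{12}(a)=\operatorname{diag}(a,1)$, $D_{32}(a)=\operatorname{diag}(1,a)$, and

$$F=\begin{pmatrix}3/2&1\\0&1\end{pmatrix},\quad D_{21}(\tfrac12)=\begin{pmatrix}1/2&-1/2\\0&1\end{pmatrix},\quad D_{23}(\tfrac12)=\begin{pmatrix}1&0\\-1/2&1/2\end{pmatrix}.$$

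Let $\mathcal G$ consist of the positive rational multiples of products of these matrices. It contains every positive rational diagonal matrix. Multiplying $F$ and $D_{21}(\frac12)$ on both sides by diagonal matrices gives all rational upper shears, of either sign. Similarly, $D_{23}(\frac12)$ gives the lower shear with entry $-1$. Hence $\mathcal G$ contains

$$J=\begin{pmatrix}1&1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-1&1\end{pmatrix}\begin{pmatrix}1&1\\0&1\end{pmatrix}=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$$

and $J^{-1}=J^3$. Conjugation by $J$ gives all rational lower shears. Gaussian elimination writes $M$ as a product of shears and a positive diagonal matrix.

So a computable sequence of moves realizes $c_0M$ for some rational $c_0>0$. The two Drift moves $D_{12}(a)$ and $D_{32}(a)$ multiply this by $\varepsilon^{10}a$, for any rational $a\in(0,1]$. Take $c_M=\min(1,\varepsilon^{10}c_0)$. ∎

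**Proof of Lemma 5.** The gate consists of

$$C(\varepsilon),\quad C(\varepsilon),\quad\text{drift }D_{32}(\tfrac1{16}),\quad\text{drift }D_{21}(\tfrac15),\quad R(o,\varepsilon o_1/3).$$

It has ten periods. Here $o\ge0$ is the backlog just before the reset under tight play from $b^*$.

A tight plan can stay tight through the first block exactly when $v_2\le0$. The floor is then $11\varepsilon^2/3<1$, so it can also stay tight through the second. The floor remains below 1 until the reset.

Now take any trapped plan entering at $b^*+v$, so that $\Sigma v\ge0$. Let $\hat b$ be its backlog before the reset, and let $\Delta,\Delta'$ be the vectors in (4) for the two blocks. The first row of $D_{21}(\frac15)D_{32}(\frac1{16})$ is $E=(1,\frac45,\frac34)$. Applying (4) twice gives

$$\frac9{\varepsilon^6}(\hat b_1-o_1)=EF^2v+\frac3\varepsilon EF\Delta+\frac9{\varepsilon^3}E\Delta'.$$

Direct multiplication gives $EF=(\frac9{10},\frac35,\frac34)$ and $EF^2=(\frac34,\frac3{10},\frac34)$. Therefore

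$$\begin{aligned}EF^2v&=\tfrac34\Sigma v-\tfrac9{20}v_2,\\ EF\Delta&=\tfrac12\xi+\tfrac1{10}\iota+\tfrac35Q_2\ \ge\ \tfrac12\xi,\\ E\Delta'&=\tfrac35\xi'+\tfrac15\iota'+\tfrac45Q_2'\ \ge\ 0.\end{aligned}$$

In the first block, $L_2=\varepsilon(1+v_2)$ and $\mu_2\le\varepsilon$, so $\xi\ge\varepsilon\max(v_2,0)$. It follows that

$$\frac9{\varepsilon^6}(\hat b_1-o_1)\ \ge\ \tfrac34\Sigma v+\tfrac9{20}|v_2|.\tag{5}$$

Unless $\Sigma v=0$ and $v_2=0$, we get $\hat b_1>o_1$, and Lemma 2(a) applies. If $\Sigma v=v_2=0$, tight play gives $\hat b_1=o_1$. The plan then ceases to be trapped, and Lemma 2(b) applies. This proves (a).

For a tight plan with $v_2<0$, we have $\hat b-o=\frac19\varepsilon^6Gv$, and Lemma 2(a) gives (b). Each factor of $G$ has positive determinant on $\Pi$. ∎

## Appendix B. Proofs for Section 5

**Proof of Proposition 1.** We say that a tight plan *holds $(X,Y)$ at scale $\zeta$* if $(v_2,v_3)=\zeta(X,Y)$. In this proof, maps of $\Pi$ are written in the coordinates $(v_2,v_3)$.

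*Step 1: instructions.* For each functional $f\in\{\pm X,\pm Y,\pm(X-Y)\}$, fix an integer matrix $M_f$ with determinant 1 and first row $f$. For $f\in\{\pm X,\pm Y\}$, let it be a rotation. Choose a rational $c\in(0,1]$ for which Lemma 4 applies to all of the finitely many maps

$$M_f,\qquad(FM_f)^{-1},\qquad(D_{12}(\tfrac12)M_f)^{-1},\qquad(GM_f)^{-1}.$$

At scale $\zeta$ we have four instructions.

- **Test** $f\le h$, for $\zeta|h|\le1$. Apply $cM_f$, Check with threshold $c\zeta h$, and $c(FM_f)^{-1}$. The plan can stay tight exactly when $f\le h$, and $(X,Y)$ is unchanged.
- **Pull** $(f,r)$, for $f\in\{\pm X,\pm Y\}$. Apply $cM_f$, Option with parameter $r$, and $c(D_{12}(\frac12)M_f)^{-1}$. A tight plan either leaves $(X,Y)$ unchanged or replaces $f$ by $rf-(1-r)K$, where $K=1/(c\zeta)$. The other register is unchanged.
- **Subtract** $A$, for $0\le2\zeta A\le1$. One Shift replaces $(X,Y)$ by $(X-A,Y-A)$.
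- **Compare.** Apply $cM_{X-Y}$, the gate, and $c'(GM_{X-Y})^{-1}$ for some rational $c'\in(0,c]$. A tight plan can clear the backlog if $X=Y$. It can stay tight exactly when $X<Y$, and $(X,Y)$ is then unchanged.

These instructions multiply the scale by

$$c^2\varepsilon^6/3,\qquad c^2\varepsilon^7,\qquad\varepsilon^4,\qquad cc'\varepsilon^{10}/9,$$

respectively. The factors are at most 1 and do not depend on $h$, $r$ or $A$.

*Step 2: the season.* For each $i=1,\dots,k$ there is a *stage*. It consists of Pulls on $X$, $-X$, $Y$ and $-Y$, in that order, followed by Tests of

$$0\le X\le A+q,\qquad0\le Y\le A+q,\qquad|X-Y|\le q.\tag{6}$$

After the $k$ stages come a Test of $X\ge A$, Subtract $A$, and Compare.

Let $c_*$ be the product of all the season's scale factors when $c'=c$. It depends only on $k$ and $t$. Choose an integer $q>\max(d,2,1/c_*)$ and put $c'=c/(qc_*)$. The season then divides the scale by exactly $q$.

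Let $\ell$ be the greatest length of a word in the $k$ pairs, and put $A=q^{\ell+1}$. The season starts at a rational scale $\eta\le1/(2(A+q))$, chosen in Step 3. This bound makes every Test and the Subtract instruction legal. The initial backlog is $b^*+v$, where $v\in\Pi$ has $(v_2,v_3)=\eta(\langle U_0\rangle,\langle W_0\rangle)$. It is positive and has total 8.

*Step 3: two Pulls append a word.* For $u=u_i$, put

$$r=q^{1-|u|}\in(0,1),\qquad a=A+q\langle u\rangle,\qquad\varphi_u(X)=rX+a.$$

Then $\varphi_u(\langle U\rangle)=A+q\langle Uu\rangle$. In stage $i$, the Pulls on $X$ and $-X$ offer the maps

$$P_1(X)=r_1X-(1-r_1)K_1,\qquad P_2(X)=r_2X+(1-r_2)K_2 .$$

By Step 1, $K_1=k_1/\eta$ and $K_2=k_2/\eta$, where $k_1,k_2>0$ are rationals independent of $\eta$ and of all Pull parameters. Set

$$r_2=\frac{k_2+rk_1-\eta a}{k_1+k_2},\qquad r_1=\frac r{r_2}.$$

Then

$$P_2(P_1(X))=rX+K_2+rK_1-r_2(K_1+K_2)=\varphi_u(X).$$

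As $\eta\to0$, both $r_1$ and $r_2$ tend to limits in $(r,1)$. So for all sufficiently small $\eta$,

$$0<r_1,r_2<1,\qquad(1-r_1)K_1>A+q,\qquad(1-r_2)K_2>A+q.\tag{7}$$

Treat $Y$ and $w_i$ in the same way. Halve $\eta$ until the finitely many conditions (7) all hold. The calendar is now fully specified and rational.

*Step 4: a tight plan selects exactly one pair.* Suppose the plan starts a season holding $(\langle U\rangle,\langle W\rangle)\in[0,1)^2$ at scale $\eta$. At the start of each stage, both registers lie in $[0,A+q]$.

By (7), using $P_1$ alone makes $X$ negative, and using $P_2$ alone makes it exceed $A+q$. Both violate (6). So in stage $i$ a tight plan either leaves $X$ unchanged or applies $\varphi_{u_i}$. The same holds for $Y$ and $\varphi_{w_i}$.

Consider the first stage in which a register changes. A changed register lies in $[A,A+q)$. If only one changes, then $|X-Y|>A-1>q$, which violates (6). So both change.

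Neither can change in a later stage, since a register that is at least $A$ would become at least

$$A+q^{1-\ell}A=A+q^2>A+q.$$

The Test of $X\ge A$ excludes changing nothing. Conversely, changing both registers in exactly one stage passes every Test.

A plan that selects stage $i$ therefore enters Compare holding $(q\langle Uu_i\rangle,\,q\langle Ww_i\rangle)$. If it stays tight, it ends the season with these values at scale $\eta/q$. This is the same as holding $(\langle Uu_i\rangle,\langle Ww_i\rangle)$ at scale $\eta$. Induction and Lemma 5 prove (a) and (b).

*Step 5: cost.* By Lemmas 3 and 5, a plan as in (c) is trapped throughout its first $n$ periods. It completes at least $\lfloor n/10\rfloor$ moves, and the last period of each has cost rate at least 10. Its average cost rate is therefore at least $10\lfloor n/10\rfloor/n\ge1-9/n$. ∎

**Proof of Theorem 2.** There are disjoint recursively enumerable sets $Z_0,Z_1$ such that no total computable function equals 0 on $Z_0$ and 1 on $Z_1$ (Rogers 1967, §7.7).

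Given $e$, compute start pairs $(u^0,w^0)$ and $(u^1,w^1)$ for the fixed list in the proof of Theorem 1, so that $(u^j,w^j)$ has a match exactly when $e\in Z_j$. Write the two problems over disjoint copies of the alphabet. Form one list from both copies and the two extra pairs

$$({\diamond}u^0,\,w^0),\qquad({\diamond}u^1,\,w^1),$$

where $\diamond$ is a new letter. Take as start pair the empty word and $\diamond$. Apply the separator coding and Proposition 1 to obtain an instance $I_e$.

Suppose $e\in Z_j$. Extra pair $j$, followed by a match in copy $j$, is a match for the new list. So $I_e$ is recoverable, as in Theorem 1.

Now take any sequence of indices that makes the two coded words equal. The second word begins with ${*}{\diamond}$, so the sequence begins with an extra pair, say pair $j'$. That word contains $\diamond$ only once, so no extra pair is used again. Deleting all letters outside copy $j'$ gives a match for $(u^{j'},w^{j'})$. Hence $j'=j$.

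By Proposition 1(c), any plan whose average cost rate falls below $1-9/n$ for some $n$ must therefore reach the first gate tight, having selected extra pair $j$.

Consider the service period of the Option in the first Pull of the stage for extra pair 0, in season one. A tight plan has $X\ge0$ there, so the Clinic's load is positive. By Step 4, a plan that reaches the gate tight makes the Clinic fully efficient in this period exactly when it selects extra pair 0.

Run the algorithm on $I_e$. Output 0 if its combination for that period has a fully efficient Clinic, and output 1 otherwise. If the theorem were false, this total computable function would equal $j$ on $Z_j$ for $j=0,1$, which is impossible. ∎
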